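# Optimal Breakdown in Multilevel Linear Mixed Models using Hierarchical Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multilevel linear mixed model, outliers can enter at every level, and the proportion of unaffected observations decays geometrically with the number of levels. We determine exactly how much of this contamination can be tolerated. For every finite nested design and all contamination probabilities, we compute the smallest probability of breakdown over all estimators of the intercept. It is attained by minimizing a weighted sum of absolute random effects and errors, with weights given by an explicit recursion. In balanced designs with a common contamination probability, equal weights are optimal. The best breakdown point does not vanish with depth: it tends to $(2-\sqrt3)/4$ with two subunits per unit and to $1/9$ with three. For models with covariates and random slopes, we give a necessary and sufficient condition for estimating the fixed effects with bounded bias. We also bound the minimax bias from both sides, uniformly in the number of levels.

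## 1 Introduction

Linear mixed models (LMMs) are the standard tool for nested data, such as repeated tests on pupils within classes, schools and districts. A unit at any level may be atypical, and it then affects every observation beneath it. If each of $L$ levels is contaminated with probability $\zeta$, an observation is unaffected with probability only $(1-\zeta)^L$.

Two lines of work on robust LMMs are relevant here. The first treats each cluster, or each pair of its observations, as a multivariate data point (Copt and Victoria-Feser, 2006; Agostinelli and Yohai, 2016; Lopuhaä, 2022). For example, Agostinelli and Yohai guarantee a breakdown point of $1/2$ under contamination of clusters and, separately, $1/4$ under contamination of observations. The second robustifies each level of the hierarchy (Fellner, 1986; Koller, 2016). In this line, Sugasawa, Hui and Welsh (2024) optimize a two-level $\gamma$-divergence jointly over parameters and random effects. They bound its latent bias, assuming that the limiting maximizer lies in a region separated from the outliers. They leave open the extension to multilevel models with level-specific tuning parameters. Related work studies rates for contaminated batches or tasks with two levels (Aliakbarpour et al., 2026; Tian et al., 2026).

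These results do not say how much simultaneous contamination any method could withstand, or which hierarchical objective reaches that limit. We answer both questions. Theorem 1 gives the exact finite-sample limit for every nested design, and shows that a convex hierarchical objective attains it. Theorem 2 evaluates the limit in balanced designs, where estimation remains possible even when almost every observation is affected. Theorem 3 covers general fixed and random effects. Theorem 4 bounds the minimax bias.

Several ingredients are classical. The least favourable pair used at each unit is that of Huber (1965), and the passage from tests to estimators follows Huber (1968). Minimizing absolute increments on a tree is Wagner parsimony (Farris, 1970). For odd group sizes and equal weights it gives the remedian (Rousseeuw and Bassett, 1990), whose breakdown point under worst-case *placement* of outliers vanishes with depth (see also Tang and Phillips, 2016).

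The closest work under random placement is Moitra, Perry and Wein (2016), who analyse recursive majority for binary broadcasting against an adversary. For odd group sizes, our performance calculation in Theorem 2 is of the same kind. It is also the recursion of bootstrap percolation, where the constant $8/9$ is well known (Chalupa et al., 1979; Pakes and Dekking, 1991). Our contribution is exact optimality over all estimators on arbitrary trees, the optimal weights, a matching lower bound that uses only outlying random effects, and the consequences for LMMs.

Section 2 introduces the model and objective, and Section 3 defines the estimators. Section 4 states their robustness properties, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Multilevel Linear Mixed Models and Hierarchical Medians

A nested design is a finite tree with root $o$. We call the other vertices *units*. Level 1 consists of $m$ clusters, and level $L$ of the $N$ observations, which are the leaves. Write $\mathrm{ch}(v)$ for the children of $v$, and $v\preceq j$ if unit $v$ equals or lies above observation $j$. The regular responses are

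$$
y_j^\circ=x_j^\top\beta+\sum_{v\preceq j}z_{jv}^\top b_v,\qquad \beta\in\mathbb R^p, \tag{1}
$$

with independent $b_v\sim N(0,R_v)$. The effect of a leaf is its error term, so the independent cluster LMM has $L=2$. The *intercept model* has $x_j=z_{jv}=1$, and there we write $\mu$ for $\beta$.

Each unit $v$ is *flagged* with probability $\zeta_v\in(0,1)$, which may depend on the covariates. The flags are independent of each other and of the $b_v$. We observe $y_j=y_j^\circ$ if no unit $v\preceq j$ is flagged. All other responses are arbitrary, and may depend on all flags and effects.

Let $\mathcal P$ be the resulting class of laws. It contains the contamination model of Sugasawa et al. (2024). A flagged unit may be left unchanged, so the $\zeta_v$ act as upper bounds. We also use two much smaller classes.

- **(U) Outlying units.** The responses beneath each highest flagged unit are shifted by a random vector, drawn independently of everything else.
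- **(E) Outlying effects.** Equation (1) holds, except that the random intercept of each flagged unit is shifted. The law of the shift may depend on the shifts of earlier units of the same cluster, in depth-first order.

### 2.1 Hierarchical medians

Given weights $w_v\ge0$, define

$$
D(\mu)=\min\Big\{\sum_v w_v|b_v| :\ y_j=\mu+\sum_{v\preceq j}b_v\ \text{ for all } j\Big\}. \tag{2}
$$

The minimizers of $D$ form an interval $[\underline\mu,\overline\mu]$. The *hierarchical median* $\hat\mu$ is one of the two endpoints, chosen by a fair coin. If $D$ is constant, the endpoints are $\pm\infty$.

### 2.2 Connections to estimating equations

Let $[t]_w=\max\{-w,\min(t,w)\}$. For $s\in\{-1,1\}^N$, set $\psi_j(s)=w_js_j$ at the leaves, and above them set

$$
\Lambda_v(s)=\sum_{c\in\mathrm{ch}(v)}\psi_c(s),\qquad \psi_v(s)=[\Lambda_v(s)]_{w_v}. \tag{3}
$$

At the root only $\Lambda_o$ is defined. These functions are odd and nondecreasing. Let $s_j(t)=1$ if $y_j>t$, and $s_j(t)=-1$ otherwise.

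**Lemma 1.** *The right derivative of $D$ at $t$ is $-\Lambda_o(s(t))$. Moreover, $\overline\mu\le t$ if and only if $\Lambda_o(s(t))<0$, and $\underline\mu\le t$ if and only if $\Lambda_o(s(t))\le0$.*

Both endpoints are therefore translation equivariant and nondecreasing in every response. They can be found by bisection over the sorted responses, using $O(\log N)$ passes through the tree.

## 3 Robust Estimation

### 3.1 Tuning parameter selection

We define the weights from the leaves upward, together with random variables $U_v$ that depend only on the flags. For a leaf, set $S_v=-\infty$ and

$$
w_v=\max\big\{0,\ \log\{(1-\zeta_v)/\zeta_v\}\big\}.
$$

For any other unit, set $S_v=\sum_{c\in\mathrm{ch}(v)}U_c$ and

$$
w_v=\min\big\{w\ge0:\ (1-\zeta_v)\,E\max(1,e^{S_v-w})\le1\big\}. \tag{4}
$$

In both cases,

$$
U_v=\begin{cases}w_v,& v\text{ flagged},\\ [S_v]_{w_v},&\text{otherwise.}\end{cases} \tag{5}
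$$

Finally, put $S_o=\sum_{c\in\mathrm{ch}(o)}U_c$ and

$$
\alpha=P(S_o>0)+\tfrac12P(S_o=0). \tag{6}
$$

Neither the weights nor $\alpha$ depend on the variance components.

### 3.2 Estimation of fixed effects

For regression we use a projection device in the spirit of Maronna and Yohai (1993). Fix $\eta,\delta\in(0,1)$. For a set $J$ of observations, consider the design formed by $J$ and the units above it, with each $\zeta_v$ increased to $\zeta_v+\eta(1-\zeta_v)$. Let $\alpha_\eta(J)$ be its value of (6), with $\alpha_\eta(\emptyset)=1/2$. We write $\alpha_0(J)$ when the probabilities are not increased.

For $d\in\mathbb R^p$, let $J_d=\{j:|x_j^\top d|\ge1\}$. Call $d$ *admissible* if

$$
2\alpha_\eta(J_d)\le\delta(2N+1)^{-p}.
$$

For admissible $d$, apply (2) on this subdesign, with its weights (4), to the signed residuals $\operatorname{sign}(x_j^\top d)(y_j-x_j^\top\beta)$. Let $T_d(\beta)$ be the midpoint of the minimizing interval, and define

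$$
\hat\beta\in\arg\min_\beta\ \max_{d\text{ admissible}}|T_d(\beta)|. \tag{7}
$$

## 4 Robustness Properties

### 4.1 The exact probability of breakdown

In the intercept model, define the *breakdown probability* of an estimator $\tilde\mu$ as

$$
\lim_{r\to\infty}\ \sup_{\mu,\,P\in\mathcal P}\ \max\{P(\tilde\mu>\mu+r),\ P(\tilde\mu<\mu-r)\}.
$$

Competing estimators may be randomized and may know the variance components. They need not be equivariant.

**Theorem 1.** *For every nested design and all $\zeta_v$, the smallest breakdown probability is $\alpha$. It is attained by the hierarchical median with the weights of Section 3.1. The smallest value is still $\alpha$ when $\mathcal P$ is replaced by (U) or by (E).*

*If every cluster has weight zero, then any two values of $\mu$ can generate exactly the same law of the data, within either (U) or (E).*

The nonzero shifts in the lower bound are arbitrarily large. Separation of the outlying effects from the regular ones, which $\gamma$-divergence methods exploit, therefore cannot improve on $\alpha$.

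### 4.2 Balanced designs of arbitrary depth

Suppose that every non-leaf unit has $n\ge2$ children and that $\zeta_v=\zeta$. Let $V_0=-1$. Let $V_k$ equal $1$ with probability $\zeta$, and otherwise the sign of a sum of $n$ independent copies of $V_{k-1}$, where $\operatorname{sign}(0)=0$.

**Theorem 2.** *The equation $EV_L=0$ has a unique root $\zeta_L^*(n)\in(0,1/2]$.*

*(i) If $\zeta<\zeta_L^*(n)$, the hierarchical median with equal weights attains $\alpha$, and*

$$
\alpha\le\exp\{-m(\zeta^*_L(n)-\zeta)^2/2\}.
$$

*(ii) If $\zeta\ge\zeta_L^*(n)$, any two values of $\mu$ can generate the same law, for every $m$.*

*(iii) As $L\to\infty$, $\zeta_L^*(n)$ decreases to a limit $\zeta_\infty^*(n)$, with*

$$
\zeta^*_\infty(2)=\frac{2-\sqrt3}{4},\qquad \zeta^*_\infty(3)=\frac19,\qquad \zeta^*_\infty(n)\ge\frac12-\sqrt{\frac{\log n}{4n}}-\frac1{\sqrt n}.
$$

*For odd $n$, $\zeta_\infty^*(n)=1-\min_{0<u\le1}u/M_n(u)$, where $M_n(u)=P\{\mathrm{Bin}(n,u)>n/2\}$.*

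Thus a single estimator, with no tuning, is optimal at every tolerable contamination level. For $n=3$, the best breakdown points at $L=1,2,3$ are $0.5$ and approximately $0.33$ and $0.26$. For fixed $\zeta<1/9$, the number of clusters needed does not grow with $L$, although the proportion of unaffected observations tends to zero.

### 4.3 Covariates and random slopes

In model (1), let $\sigma_\ell^2$ bound $\|z_{jv}\|^2\operatorname{tr}(R_v)$ over all units $v$ at level $\ell$ and all $j\succeq v$. The *maximal bias* of a sequence of estimators $\tilde\beta$ is the infimum of those $r$ for which

$$
\sup_{\beta,\,P\in\mathcal P}P(\|\tilde\beta-\beta\|>r)\to0\quad\text{as }m\to\infty.
$$

**Theorem 3.** *(i) For every estimator $\tilde\beta$, every $r$ and every $d\ne0$,*

$$
\sup_{\beta,P}P(\|\tilde\beta-\beta\|>r)\ge\alpha_0(\{j:x_j^\top d\ne0\}).
$$

*(ii) If every $d$ of norm $\rho$ is admissible, then*

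$$
\sup_{\beta,P}P\Big(\|\hat\beta-\beta\|>2\rho\,\eta^{-1/2}\sum_\ell\sigma_\ell\Big)\le\delta.
$$

*(iii) Let the cluster designs (trees, covariates and contamination probabilities) be independent and identically distributed, with a bounded number of units and fixed $\sigma_\ell$. Let $I_1(d)$ be the set of observations in the first cluster with $x_j^\top d\ne0$. Finite maximal bias is attainable if and only if*

$$
P\{\alpha_0(I_1(d))<1/2\}>0\quad\text{for every }d\ne0. \tag{8}
$$

*In that case it is attained by (7), with $\delta=1/m$ and any sufficiently small $\eta$.*

Suppose that $P(x_j^\top d=0)=0$ for all $j$ and all $d\ne0$. In a balanced design, (8) then reads $\zeta<\zeta_L^*(n)$, whatever the numbers of covariates and random slopes. With two levels, cluster size $n$, and probabilities $\zeta_b$ for clusters and $\zeta_e<1/2$ for errors, it reads

$$
(1-\zeta_b)\big\{P(K<n/2)+\tfrac12P(K=n/2)\big\}>\tfrac12,\qquad K\sim\mathrm{Bin}(n,\zeta_e). \tag{9}
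$$

Well-separated outliers can be removed completely whenever (8) holds.

**Corollary 1.** *In Theorem 3(iii), assume (8) and bounded covariates. Suppose that every altered response satisfies $|y_j-y_j^\circ|>2\log m$. Then, with probability tending to one, $\{j:|y_j-x_j^\top\hat\beta|\le\log m\}$ is exactly the set of unaltered responses.*

On this event, maximum likelihood on the retained observations gives the same fixed effects and variance components as an oracle that deletes the altered responses.

### 4.4 Minimax bias

Return to the balanced intercept model, with standard deviation $\sigma_\ell>0$ at level $\ell$. Let $B$ be the infimum of the maximal bias over all estimators, and $B_H$ the maximal bias of the equally weighted hierarchical median.

**Theorem 4.** *If $\zeta<\zeta_L^*(n)$, then*

$$
\Phi^{-1}\Big(\frac{1}{2(1-\zeta)}\Big)\sum_\ell\sigma_\ell\ \le\ B\ \le\ B_H\ \le\ \Phi^{-1}\Big(\frac{1-\zeta_L^*(n)}{1-\zeta}\Big)\sum_\ell\sigma_\ell. \tag{10}
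$$

*If $n\ge3$ is odd and $\zeta\le1/10$, then for every $L$,*

$$
\zeta\sum_\ell\sigma_\ell\le B\le B_H\le250\,\zeta\sum_\ell\sigma_\ell. \tag{11}
$$

For $L=1$ the bounds in (10) coincide, giving the minimax bias of the median (Huber, 1964). For fixed $\zeta<1/2$, their ratio tends to one as $n\to\infty$, uniformly in $L$. The bias scales with the sum of the standard deviations, which can exceed the marginal standard deviation by a factor $\sqrt L$.

## 5 Discussion

For breakdown, the choice of level-specific tuning parameters has an exact answer: use absolute loss at every level, with the weights (4). Two limitations should be noted.

First, the lower bound holds in (U) and in (E), but we have not proved it when only effects are outlying *and* siblings are conditionally independent given their ancestors. That is the direct multilevel analogue of the model of Sugasawa et al. (2024), and all our upper bounds apply to it. It contains the binary symmetric broadcast process, whose root cannot be reconstructed when $n(1-2\zeta)^2<1$ (Evans et al., 2000). With a number of clusters that does not grow with depth, its threshold therefore lies between $\zeta_\infty^*(n)$ and $(1-n^{-1/2})/2$. The exact value remains open.

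Second, the optimality concerns breakdown and bias, not efficiency. We also make no claim about the cost of computing (7), or of evaluating (4) exactly in irregular designs.

---

# Supplementary Material

## S1 Derivation of the estimating equation

**Proof of Lemma 1.** Let $f_v(t)$ be the smallest cost in (2) of $v$ and its descendants, given that $\mu$ plus the effects strictly above $v$ equals $t$. At a leaf, $f_j(t)=w_j|y_j-t|$, with right derivative $-w_js_j(t)$. At any other unit,

$$
f_v(t)=\min_u\{w_v|u-t|+F_v(u)\},\qquad F_v=\sum_{c\in\mathrm{ch}(v)}f_c .
$$

By induction, $F_v$ is convex, piecewise linear and nonnegative. Hence $f_v=F_v$ on the nonempty interval where $F_v$ has a subgradient in $[-w_v,w_v]$. To the left of that interval $f_v$ has slope $-w_v$, and to the right it has slope $w_v$. Thus $f_v'=[F_v']_{w_v}$ for right derivatives, which is (3). The statements about the endpoints follow because $D=F_o$ is convex and piecewise linear. ∎

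The following deterministic consequence holds for any nonnegative weights.

**Lemma 2.** *Mark any set of units, and compute $S_o$ by (5) with marks in place of flags. Suppose that $y_j\le t$ whenever no unit $v\preceq j$ is marked. Then $S_o<0$ implies $\overline\mu\le t$, and $S_o\le0$ implies $\underline\mu\le t$.*

**Proof.** We claim that $\psi_v(s(t))\le U_v$ whenever no unit strictly above $v$ is marked. If $v$ is marked, then $\psi_v\le w_v=U_v$. If $v$ is an unmarked leaf, both sides equal $-w_v$. Otherwise, the claim follows from the claim for the children of $v$, since clipping is monotone. So $\Lambda_o(s(t))\le S_o$, and Lemma 1 applies. ∎

Replacing $y$ by $-y$ gives the corresponding lower bounds on the endpoints.

## S2 Proof of Theorem 1

Write $g_j=\sum_{v\preceq j}b_v$.

**Step 1: upper bound.** On the event $\max_j|g_j|\le r$, apply Lemma 2 with $t=\mu+r$ and the flags as marks. This gives

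$$
P(\hat\mu>\mu+r)\le\tfrac12P(S_o\ge0)+\tfrac12P(S_o>0)+P(\max_j|g_j|>r).
$$

The right side tends to $\alpha$ as $r\to\infty$. The lower tail is symmetric.

**Step 2: least favourable sign patterns.** We construct laws $p_v^\pm$ and $q_v^\pm$ for the signs of the leaves beneath $v$. At a leaf, $p_v^\pm$ is the point mass at $\pm1$, and we set $\Lambda_v(\pm1)=\pm\infty$. At any other vertex, $p_v^\pm=\prod_{c\in\mathrm{ch}(v)}q_c^\pm$. For every unit, put

$$
q_v^\pm=Z_v^{-1}\max(p_v^\pm,\ e^{-w_v}p_v^\mp).
$$

Reversing all signs exchanges the $+$ and $-$ laws, so they have the same normalizing constant $Z_v$. We show by induction that:

- (a) $\log(p_v^+/p_v^-)=\Lambda_v$, and under $p_v^-$ the variable $\Lambda_v$ has the law of $S_v$;
- (b) $Z_v\le1/(1-\zeta_v)$, with equality if $w_v>0$;
- (c) $\log(q_v^+/q_v^-)=\psi_v$, and under $q_v^-$ the variable $\psi_v$ has the law of $U_v$.

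Statement (a) is immediate at a leaf. Elsewhere, including at the root, it follows from (c) for the children.

For (b), a leaf has $Z_v=1+e^{-w_v}$. Any other unit has $Z_v=E\max(1,e^{S_v-w_v})$ by (a). In both cases (b) follows from the definition of $w_v$.

For (c), considering the cases $\Lambda_v>w_v$, $|\Lambda_v|\le w_v$ and $\Lambda_v<-w_v$ shows that $\log(q_v^+/q_v^-)=[\Lambda_v]_{w_v}$. Also,

$$
q_v^-=Z_v^{-1}p_v^-+Z_v^{-1}(e^{-w_v}p_v^+-p_v^-)_+ . \tag{S1}
$$

The second term has mass $1-Z_v^{-1}$ and is supported where $\psi_v=w_v$. If $w_v>0$, this mass is $\zeta_v$, and we obtain the law (5). If $w_v=0$, both $\psi_v$ and $U_v$ vanish. This completes the induction.

By (a) at the root and sign symmetry,

$$
\sum_s\min\{p_o^+(s),p_o^-(s)\}=2\alpha. \tag{S2}
$$

**Step 3: lower bound.** Let $P_\pm$ be the law of $y_j=g_j+\Delta s_j$, where $s\sim p_o^\pm$ is independent of $g$. By (S2), every estimator satisfies

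$$
P_-(\tilde\mu\ge0)+P_+(\tilde\mu<0)\ge2\alpha.
$$

Taking $\Delta>r$ proves the lower bound, once we show that $P_\pm$ belongs to the stated class with $\mu=\pm\Delta$. If all clusters have weight zero, then $\Lambda_o=0$ and $P_+=P_-$. A translation then gives the last assertion of the theorem.

For (U), statement (b) shows that $\{q_v^\pm-(1-\zeta_v)p_v^\pm\}/\zeta_v$ is a probability law. Beneath each highest flagged unit $v$, draw the signs from this law. Give all remaining leaves the sign $\pm1$. By induction, the resulting sign vector has law $p_o^\pm$.

**Step 4: using only outlying effects.** Assign states $\tau_v\in\{-1,1\}$ to the vertices in depth-first order. Call the assignment *feasible* if, given all earlier states, each unit $v$ differs from its parent with probability at most $\zeta_v$.

We prove the following for either sign $\tau$ and every nondecreasing $h\ge0$ for which the indicated measure has positive finite mass.

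- $A(v)$: if $v$ has state $\tau$, the leaf law proportional to $h(\tau\Lambda_v)p_v^\tau$ can be generated feasibly.
- $B(v)$: if the parent of $v$ has state $\tau$, the leaf law proportional to $h(\tau\psi_v)q_v^\tau$ can be generated feasibly.

By symmetry, take $\tau=1$. Statement $A(v)$ is trivial at a leaf.

To see that $A(v)$ implies $B(v)$, write

$$
Z_v\,h(\psi_v)q_v^+=h([\Lambda_v]_{w_v})\,p_v^+\ +\ h(-w_v)\,(e^{-w_v}-e^{\Lambda_v})_+\,p_v^- .
$$

Since $h(\psi_v)\ge h(-w_v)$ everywhere, the second term carries a share of the total mass of at most $1-Z_v^{-1}\le\zeta_v$. Set $\tau_v=-1$ with probability equal to this share, and $\tau_v=1$ otherwise. The first term is covered by $A(v)$ with state $1$. The second is $p_v^-$ times a nondecreasing function of $-\Lambda_v$, so it is covered by $A(v)$ with state $-1$.

To see that $B$ for the children $c_1,\dots,c_k$ implies $A(v)$, generate their subtrees in order. Given the leaves beneath the earlier children, the required law beneath $c_i$ is proportional to $h_i(\psi_{c_i})q_{c_i}^+$, where

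$$
h_i(t)=E\,h\Big(\sum_{a<i}\psi_{c_a}+t+\sum_{a>i}\psi_{c_a}\Big).
$$

The expectation is over the later children, under $\prod_{a>i}q^+_{c_a}$. The function $h_i$ is nondecreasing, so $B(c_i)$ applies.

Now apply $B(v)$ with $h=1$, independently to each cluster. This generates leaf states with law $p_o^\pm$ from the root state $\pm1$. A change of state with conditional probability $\pi\le\zeta_v$ is implemented by changing state with probability $\pi/\zeta_v$ when $v$ is flagged, and never otherwise.

Finally, shift $b_v$ by $\Delta(\tau_v-\tau_{\mathrm{parent}(v)})$. With $\mu=\Delta\tau_o$, the shifts telescope to give $y_j=g_j+\Delta\tau_j$. Hence $P_\pm$ belongs to (E). ∎

**Consequences.** Statement (a) and sign symmetry give, at every non-leaf unit,

$$
E(e^{S_v};S_v>0)=P(S_v<0). \tag{S3}
$$

By (4), a non-leaf unit of positive weight has a child of positive weight. Hence $w_v>0$ implies $\psi_v(1,\dots,1)>0$. By (S2), it follows that $\alpha<1/2$ exactly when some cluster has positive weight. In that case both endpoints are finite, by Lemma 1.

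## S3 Proof of Theorem 2

Put $a_k=P(V_k=-1)$ and $e_k=P(V_k=1)$. The recursion for $V_k$ is monotone and starts at its smallest value. So $V_k$ is stochastically nondecreasing in both $k$ and $\zeta$. In particular, $a_k/e_k$ is nonincreasing in $k$.

Write $EV_L=\zeta+(1-\zeta)G(\zeta)$, where $G$ is continuous, nondecreasing, and less than $1$ for $\zeta<1$. Then $EV_L$ is strictly increasing in $\zeta$. It equals $-1$ at $\zeta=0$, and is at least $EV_1=0$ at $\zeta=1/2$. This gives the unique root $\zeta_L^*$, which is nonincreasing in $L$. For $\zeta<\zeta_L^*$, the bound $G(\zeta)\le G(\zeta_L^*)=-\zeta_L^*/(1-\zeta_L^*)$ gives

$$
EV_L\le-(\zeta_L^*-\zeta). \tag{S4}
$$

**Parts (i) and (ii).** Index the weights by height $k$, with the leaves at height 1. We claim that

$$
w_k=\max\{0,\log(a_k/e_k)\},
$$

and that $U_v$ has the law of $w_kV_k$ at height $k$. This holds for $k=1$.

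Assume it at height $k-1$. If $w_{k-1}=0$, then $w_k=0$ and $a_k\le e_k$, as required. Otherwise, $S_v$ is an integer multiple of $w_{k-1}$. For $0\le w\le w_{k-1}$, equation (S3) then gives

$$
(1-\zeta)E\max(1,e^{S_v-w})=(1-\zeta)\{P(S_v\le0)+e^{-w}P(S_v<0)\}=1-e_k+e^{-w}a_k .
$$

Since $\log(a_k/e_k)\le w_{k-1}$, the formula for $w_k$ follows from (4). Because $w_k\le w_{k-1}$, clipping $S_v$ at $w_k$ returns $w_k\operatorname{sign}(S_v)$. This proves the claim.

If $\zeta<\zeta_L^*$, then $w_1\ge\dots\ge w_L>0$. The same clipping argument shows that each $\psi_v$ at height $k$ is $w_k$ times its value under unit weights. By Lemma 1, the two estimators coincide. Moreover, $S_o/w_L$ is a sum of $m$ independent copies of $V_L$, so (S4) and Hoeffding's inequality give (i).

If $\zeta\ge\zeta_L^*$, then $w_L=0$, and Theorem 1 gives (ii).

**Part (iii).** For odd $n$ there are no ties, and $a_k=(1-\zeta)M_n(a_{k-1})$. Let $u_*$ maximize $M_n(u)/u$. The maximum exceeds one, so $u_*>1/2$. If $(1-\zeta)M_n(u_*)\ge u_*$, then $a_k\ge u_*$ for all $k$. Otherwise $a_k\to0$ geometrically. This proves the formula for odd $n$. For $n=3$, the function $M_3(u)/u=3u-2u^2$ has maximum $9/8$, at $u=3/4$.

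For $n=2$, the probabilities of $V_k=-1,0,1$ converge to a solution $(a,t,e)$ of

$$
\kappa a=a^2+2at,\qquad \kappa t=t^2+2ae,\qquad a+t+e=1,
$$

where $\kappa=1/(1-\zeta)$. If $a>0$, then $\kappa=a+2t\le2$ and

$$
3t^2+(4-5\kappa)t+2\kappa^2-2\kappa=0.
$$

The discriminant is $\kappa^2-16\kappa+16$. So $\kappa\le8-4\sqrt3$, that is, $\zeta\le(2-\sqrt3)/4$. For larger $\zeta$ we must have $a=0<e$, and so $EV_k>0$ eventually.

At $\zeta=(2-\sqrt3)/4$, the vector

$$
(a,t,e)=\big(8/\sqrt3-4,\ \ 6-10/\sqrt3,\ \ 2/\sqrt3-1\big)
$$

is a fixed point with $a>e$. It stochastically dominates every $V_k$, so $EV_k<0$ for all $k$.

For general $n$, let $\theta=\sqrt{\log n/(4n)}$ and suppose that $\zeta\le1/2-\theta-n^{-1/2}$. If $a_{k-1}\ge1/2+\theta$, Hoeffding's inequality gives

$$
a_k\ge1-\zeta-e^{-2n\theta^2}\ge1/2+\theta.
$$

Hence $EV_k<0$ for all $k$. ∎

## S4 Proofs of Theorem 3 and Corollary 1

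**Part (i).** Draw $s\sim p_o^\pm$ on the subdesign $\{j:x_j^\top d\ne0\}$, and set $s_j=1$ elsewhere. Put

$$
y_j=\sum_{v\preceq j}z_{jv}^\top b_v+\Delta s_j\,x_j^\top d .
$$

As in Step 3 of Section S2, these two laws belong to (U) with $\beta=\pm\Delta d$. Apply (S2) with $\Delta\|d\|>r$.

**Part (ii).** Mark a unit $v$ at level $\ell$ if it is flagged or if $\max_{j\succeq v}|z_{jv}^\top b_v|>\eta^{-1/2}\sigma_\ell$. These marks are independent. By Markov's inequality, their probabilities are at most $\zeta_v+\eta(1-\zeta_v)$. Add independent marks to reach equality. If no unit $v\preceq j$ is marked, then

$$
|y_j-x_j^\top\beta|\le r:=\eta^{-1/2}\sum_\ell\sigma_\ell.
$$

By Lemma 2 and its mirror image, $|T_d(\beta)|\le r$ whenever $S_o<0$ on the subdesign $J_d$. This fails with probability at most $2\alpha_\eta(J_d)$.

The function $T_d$ depends on $d$ only through the subset of the points $\pm x_j$ lying in $\{x:x^\top d\ge1\}$. These half-spaces have VC dimension at most $p$, so Sauer's lemma allows at most $(2N+1)^p$ subsets. With probability at least $1-\delta$, therefore, $|T_d(\beta)|\le r$ for all admissible $d$.

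For $\|d\|=\rho$ and $t\ge0$, moving from $\beta$ to $\beta+td$ lowers every signed residual in $J_d$ by at least $t$. Monotonicity and equivariance give

$$
T_d(\beta+td)\le T_d(\beta)-t.
$$

Thus the continuous objective in (7) is coercive and has a minimizer. On the event above, the objective is at most $r$ at $\beta$, and exceeds $r$ at $\beta+td$ whenever $t>2r$. Hence $\|\hat\beta-\beta\|\le2\rho r$.

**Part (iii).** If (8) fails for some $d$, then almost surely every cluster of the corresponding subdesign has weight zero. The two laws in part (i) then coincide, so the maximal bias is infinite.

For the converse we use three facts.

1. If $J\subset J'$, then $\alpha_\eta(J')\le\alpha_\eta(J)$. This follows from Theorem 1, since an estimator may ignore observations.
2. In a design with at most $C$ units, $\alpha_\eta(J)\le\alpha_0(J)+C\eta$. Indeed, the two sets of flags can be coupled to agree with probability at least $1-C\eta$. Step 1 of Section S2, with the original weights, then bounds the minimax value $\alpha_\eta(J)$.
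3. If $\alpha_i$ is the value (6) for cluster $i$ alone, then by (S2) and Cauchy–Schwarz,
$$
2\alpha\le\prod_i\sum_s\sqrt{q_i^+(s)q_i^-(s)}\le\prod_i\{1-(1-2\alpha_i)^2\}^{1/2}.
$$

Fix a unit vector $d_0$. By (8), there is $c>0$ such that, with positive probability,

$$
\alpha_0(I_1(d_0))\le\tfrac12-2c,\qquad\text{and}\qquad \|x_j\|\le1/c,\quad |x_j^\top d_0|\ge2c\quad\text{for all }j\in I_1(d_0).
$$

On this event, $|x_j^\top d|\ge c$ on $I_1(d_0)$ whenever $\|d-d_0\|<c^2$. Cover the unit sphere by finitely many such neighbourhoods, and let $c_*$ be the smallest of their constants. Take $\rho=1/c_*$ and $\eta\le c_*/C$, where $C$ bounds the number of units in a cluster.

By the law of large numbers, there is $\kappa>0$ such that, with probability tending to one, each of these finitely many events occurs in at least $\kappa m$ clusters. Facts 1–3 then give

$$
2\alpha_\eta(J_d)\le(1-4c_*^2)^{\kappa m/2}\quad\text{for all }\|d\|=\rho .
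$$

Since $N\le Cm$, all these $d$ are admissible for large $m$, and part (ii) applies. ∎

To obtain (9), note from (4) and (S3) that a cluster $v$ has positive weight exactly when $(1-\zeta_v)\{P(S_v\le0)+P(S_v<0)\}>1$.

**Proof of Corollary 1.** Theorem 3 and the Gaussian tail bound give $\max_j|y_j^\circ-x_j^\top\hat\beta|=O_p(\sqrt{\log m})$. When this maximum is at most $\log m$, every unaltered response is retained and every altered one is rejected. ∎

## S5 Proof of Theorem 4

**Lower bounds.** Let $h=\Phi^{-1}\{1/(2(1-\zeta))\}$. Let the $W_v$ be independent with Huber's density $(1-\zeta)\max\{\phi(t-h),\phi(t+h)\}$. Both $W_v-h$ and $W_v+h$ have densities at least $(1-\zeta)\phi$. Writing $\ell(v)$ for the level of $v$, the law of $y_j=\sum_{v\preceq j}\sigma_{\ell(v)}W_v$ therefore belongs to $\mathcal P$ for both values $\mu=\pm h\sum_\ell\sigma_\ell$. This proves the lower bound in (10).

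Since $\zeta/2\le\Phi(h)-1/2\le h/\sqrt{2\pi}$, we have $h\ge\zeta$. This gives the lower bound in (11).

**Upper bound in (10).** Choose $K$ with $(1-\zeta)\Phi(K)>1-\zeta_L^*$. Mark $v$ if it is flagged or if $b_v>K\sigma_{\ell(v)}$. The marks are independent, with a common probability below $\zeta_L^*$. With unit weights, $S_o$ is then a sum of $m$ independent, identically distributed variables of negative mean. Lemma 2 gives $\overline\mu\le\mu+K\sum_\ell\sigma_\ell$ with probability tending to one, uniformly over $\mathcal P$. The lower tail is symmetric.

**Upper bound in (11).** For odd $n\ge3$, we have $M_n(3/4)\ge M_3(3/4)$, so $\zeta_L^*(n)\ge1/9$. If $0.01<\zeta\le0.1$, then (10) already gives $B_H\le2.5\sum_\ell\sigma_\ell$. So assume $\zeta\le0.01$. Write $n=2k+1$ and $M=M_n$, with $M=0$ on the negative axis.

For odd $n$, the estimator is a median over clusters of nested medians. Define $X_v=+\infty$ if $v$ is flagged. Otherwise, let $X_v$ be $b_v$ plus the median of the $X_c$ over its children, with $X_v=b_v$ at a leaf. The nested median of a cluster $v$ is at most $\mu+X_v$.

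Let $F_\ell$ be the distribution function of $X_v$ at level $\ell$, and $G_\ell$ its counterpart without flags. Each $G_\ell$ is symmetric about zero. With $\xi_\ell\sim N(0,\sigma_\ell^2)$,

$$
G_\ell(x)=E\,M(G_{\ell+1}(x-\xi_\ell)),\qquad F_\ell(x)=(1-\zeta)E\,M(F_{\ell+1}(x-\xi_\ell)).
$$

*Step 1: the $G_\ell$ are steep.* Say that a distribution function $G$ has *width* $s$ if $G'\ge G(1-G)/s$. By the Mills ratio bound, $N(0,\sigma^2)$ has width $4\sigma/3$.

Widths add under convolution. Let $A$ have width $s$, let $\xi$ have distribution function $Q$ of width $s'$, and put $H(x)=EA(x-\xi)$. Then

$$
sH'\ge H(1-H)-\operatorname{Var}A(x-\xi).
$$

Since $A(x-\xi)=\int\mathbf 1(\xi\le x-t)\,dA(t)$, Jensen's inequality gives

$$
\operatorname{Var}A(x-\xi)\le\int \{Q(1-Q)\}(x-t)\,dA(t)\le s'H'(x).
$$

So $H$ has width $s+s'$.

Taking a median multiplies the width by at most $2/3$. Indeed, for $Y\sim\mathrm{Bin}(n,u)$,

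$$
u(1-u)M'(u)=\operatorname{Cov}\{Y,\mathbf 1(Y>k)\}=M(1-M)\{E(Y\mid Y>k)-E(Y\mid Y\le k)\}.
$$

Put $\omega=u/(1-u)$. Then $P(Y=k+2)/P(Y=k+1)\ge\omega/3$ and $P(Y=k-1)/P(Y=k)\ge1/(3\omega)$. The difference of conditional means is therefore at least

$$
1+\frac{\omega}{3+\omega}+\frac1{3\omega+1}\ge\frac32 .
$$

It follows that $G_\ell$ has width $s_\ell=\frac43\sigma_\ell+\frac23s_{\ell+1}$, where $s_{L+1}=0$. Hence $\sum_\ell s_\ell\le4\sum_\ell\sigma_\ell$.

*Step 2: a shift absorbs the contamination.* If $G$ has width $s$, we claim that

$$
M\{G(x+50\zeta s)-2\zeta\}\ge M\{G(x)\}-\zeta. \tag{S5}
$$

Put $u=G(x)$. The claim is immediate if $G(x+50\zeta s)>u+2\zeta$. Otherwise, the mean value theorem gives $u'\in[u,u+2\zeta]$ with $u'(1-u')\le1/25$. Then $t(1-t)\le1/25+4\zeta<1/12$ for all $t\in[u-2\zeta,u]$. For such $t\ge0$,

$$
M'(t)=n\binom{2k}{k}\{t(1-t)\}^k\le6\cdot5^{k-1}\,12^{-k}\le\tfrac12 .
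$$

So $M(u-2\zeta)\ge M(u)-\zeta$, which proves (S5).

*Step 3: induction over levels.* Let $d_\ell=50\zeta\sum_{i>\ell}s_i$. We claim that

$$
F_\ell(x+d_\ell)\ge G_\ell(x)-2\zeta\quad\text{for all }x.
$$

This holds at $\ell=L$, since $F_L=(1-\zeta)G_L$. If it holds at level $\ell+1$, then (S5) gives

$$
F_\ell(x+d_\ell)\ge(1-\zeta)\{G_\ell(x)-\zeta\}\ge G_\ell(x)-2\zeta .
$$

Finally, $G_1(0)=1/2$, so the mean value argument of Step 2 forces $G_1(50\zeta s_1)>1/2+2\zeta$. Thus $F_1(d_0)>1/2$, where $d_0\le200\zeta\sum_\ell\sigma_\ell$. By the law of large numbers, $\overline\mu\le\mu+d_0$ with probability tending to one, uniformly over $\mathcal P$. The lower tail is symmetric. ∎
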